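# ZoPRA: Minimax-Optimal Zeroth-order Federated Fine-tuning with Heterogeneous Block Budgets and Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zeroth-order federated fine-tuning, a client can save memory by activating only a few transformer blocks. The dimension-free convergence bound known for this setting, due to Meng, Tang, and Wong, has a bias term that persists even under full activation. We remove the bias and determine the optimal rate. Suppose that the model has $M$ blocks and effective Hessian rank at most $\kappa\ge M$, and that client $n$ evaluates $Q$ perturbations on at most $\lambda_n$ blocks per round. We give a closed-form rate in terms of the client costs $\kappa/Q+M/\lambda_n$, the gradient noise, and the data heterogeneity. Our algorithm, ZoPRA (zeroth-order pilot-and-refine activation), attains this rate while exchanging only seeds and scalars. Once $\kappa$ exceeds a squared logarithm of the number of queries, no algorithm does better by more than an absolute constant. We also determine the optimal rate of activation schedules that ignore the observed losses, and show that water-filling allocates memory optimally up to a constant.

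## I. Introduction

Zeroth-order methods fine-tune large language models (LLMs) with forward passes alone, at a rate governed by the effective rank $\kappa$ of the Hessian [2]. With shared random seeds, they also reduce federated communication to scalars [3], [4]. Meng, Tang, and Wong [1] proposed ZorBA, which further lowers video random-access memory (VRAM) usage by assigning a fixed subset of blocks to each of $N$ clients.

Their main result [1, Theorem 2] bounds the average squared gradient norm over $T$ rounds. For every admissible learning rate, that bound is at least a constant multiple of

$$\frac{N^2\kappa L\Delta}{T}+\sigma\sqrt{\frac{\kappa L\Delta\,\Lambda(\mathbf A)}{T}}+N\Lambda(\mathbf A)\,\sigma_G^2. \tag{1}$$

Here $L$ is the smoothness, $\Delta$ the initial gap, $\sigma$ the noise level, and $\sigma_G$ the gradient dissimilarity. The quantity $\Lambda(\mathbf A)\ge1/N$ depends on the block assignment $\mathbf A$. This guarantee has three limitations. Its last term does not decay, its first term grows with $N$, and no lower bound shows which parts are necessary.

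Other work treats pieces of the problem. DeComFL [3] has no heterogeneity bias, but it activates every block. Sub-model training uses coverage conditions [5] or rolling schedules [6] and requires gradients. Block perturbations [7] and adaptive block sampling [8], [9] have been studied on a single machine, and adaptive coordinate selection is known to help on a structured convex class [10]. Xia and Yuan [16] prove lower bounds in which dimension and accuracy multiply, without clients or blocks. For first-order workers of unequal speeds, Tyurin and Richtárik [11] find the optimal time with identical data and with arbitrarily different data. The two extremes of our formula are analogues of their results.

We therefore ask: *What is the best possible rate when clients differ both in their block budgets and in their data?*

Three difficulties arise. (i) Ignoring slow clients causes bias, waiting for them costs rounds, and sampling their work adds variance. (ii) The gradient, noise, and curvature may concentrate in unknown blocks. (iii) The classical hard instances [14], [15] have large effective rank. Our contributions are as follows.

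- We propose ZoPRA and prove a bound that tends to zero for all budgets and all $\sigma_G$. Even with one block per client, it is at most a constant times the first two terms of (1) under full activation.
- We prove a lower bound that matches in all parameters, with no logarithmic gap.
- We show that schedules that ignore the observations pay $(M/\lambda_n)(1+\kappa/Q)$ in place of $\kappa/Q+M/\lambda_n$.
- We solve the VRAM allocation problem within a factor of 8.

Section II describes ZoPRA and Section III analyzes it. Section IV treats allocation, Section V compares guarantees, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* Boldface letters denote vectors and matrices. The letters $C$ and $c$ denote positive absolute constants that may change between lines, and $\asymp$ is equality up to such constants.

## II. ZoPRA

**System Model:** The model $\mathbf w\in\mathbb R^d$ has $M$ blocks and starts at $\mathbf w^1$. Client $n$ has loss $f_n(\mathbf w)=\mathbb E F_n(\mathbf w;\boldsymbol\xi_n)$, and $f=\frac1N\sum_nf_n$. In the VRAM model of [1], memory is affine in the number of activated blocks. A VRAM limit is thus a budget $\lambda_n\in\{1,\dots,M\}$.

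In each round, an algorithm chooses for each client at most $\lambda_n$ blocks, a base point, and $Q$ points that differ from the base point only on those blocks. The client draws a fresh mini-batch and returns the $Q$ loss differences. The choices may depend on all earlier answers and on internal randomness. After $T$ rounds, the algorithm outputs any point $\hat{\mathbf w}$. It is *oblivious* if its activated sets depend only on its internal randomness. Fixed, rolling, and uniformly random schedules are oblivious.

**Client Costs and Weights:** Let $\kappa\ge M$ be the effective-rank bound of Condition 1 below. Define

$$\omega_n=\frac{\kappa}{Q}+\frac{M}{\lambda_n},$$

and order the clients so that $\omega_1\ge\dots\ge\omega_N$. For $1\le k\le\lceil N/2\rceil$, put $\omega_n^{(k)}=\min\{\omega_n,\omega_k\}$ and

$$\beta_k=\frac{k-1}{N},\qquad X_k=\frac1{k^2}\sum_{n\le\min\{N,k^2\}}\omega_n^{(k)},\qquad Y_k=\frac1{N^2}\sum_{n\le N}\omega_n^{(k)}.$$

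We also allow $k=\infty$, with $\beta_\infty=1$ and $X_\infty=Y_\infty=(\sum_n1/\omega_n)^{-1}$.

The index $k$ is a parameter of ZoPRA. For finite $k$, the aggregation weights are $a_n=\mathbb 1\{n\ge k\}/(N-k+1)$, so the $k-1$ slowest clients are ignored. For $k=\infty$, they are $a_n=X_\infty/\omega_n$.

**Probes and Passes:** Let $J=\lceil16\kappa/M\rceil$, so that $J\ge16$ and $MJ\le17\kappa$. A *probe* of block $m$ consists of $J$ fresh standard Gaussian directions supported on that block. They are generated from shared seeds, as in [1], [3], [4].

Consider a list with $M$ positions, each empty or holding a probe. A *pass* of client $n$ computes $(F_n(\mathbf w+\mu\mathbf v;\boldsymbol\xi)-F_n(\mathbf w;\boldsymbol\xi))/\mu$ once for each direction $\mathbf v$ in the list. It is scheduled as follows.

- If $Q\le J$, every position is split in the same way over $\lceil J/Q\rceil$ rounds.
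- If $Q>J$, each round handles up to $\min\{\lambda_n,\lfloor Q/J\rfloor\}$ whole positions.

The schedule does not depend on the contents of the list. It respects the budgets, and its length satisfies

$$\pi_n\le\max\{2M/\lambda_n,\ 4MJ/Q\}\le68\,\omega_n. \tag{2}$$

**Sweeps:** A *sweep* processes one list in $R$ rounds. If $\pi_n\le R$, client $n$ makes $r_n=\lfloor R/\pi_n\rfloor$ passes. Otherwise, it executes a uniformly random set of $R$ rounds of one pass, and $r_n=R/\pi_n$. In both cases $r_n\ge R/(136\,\omega_n)$.

Let $\rho_n(\mathbf v)$ be the sum of the finite differences that client $n$ computed along $\mathbf v$, divided by $r_n$. For a probe with directions $\mathbf v_1,\dots,\mathbf v_J$, the server forms

$$y_j=\sum_na_n\rho_n(\mathbf v_j)+\tau z_j,\qquad \hat{\mathbf x}=\frac1J\sum_jy_j\mathbf v_j,\qquad S=\frac1J\sum_jy_j^2,$$

where the $z_j$ are independent standard normal variables and $\tau>0$ is small. We call $\hat{\mathbf x}$ the *estimate* and $S$ the *energy* of the probe.

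**Fine-tuning Process:** A *stage* takes $3R$ rounds and has three steps.

1. *Pilot.* One sweep probes each block once and gives energies $S_1,\dots,S_M$ with sum $S_{\rm tot}$.
2. *Refinement.* Block $m$ receives $b_m=\lceil MS_m/S_{\rm tot}\rceil$ new probes. Since $\sum_mb_m\le2M$, two sweeps suffice. Denote the results by $(\hat{\mathbf x}_{m,i},S_{m,i})$.
3. *Update.* Every client sets $\mathbf w^+=\mathbf w-\eta\hat{\mathbf g}$, where

$$\hat{\mathbf g}=\sum_{m=1}^M\frac2{b_m}\sum_{i=1}^{b_m}\mathbb 1\{S_{m,i}\le S_m\}\,\hat{\mathbf x}_{m,i}. \tag{3}$$

The output is the starting point of a uniformly random stage. Per stage, each client exchanges and stores $O(\kappa)$ scalars and seeds.

Pilot-based allocation and inverse-probability weights are classical in survey sampling [19]. The acceptance test in (3) lets us use them when the noise has only two moments. It caps each energy by the pilot energy, and it passes with probability exactly $1/2$ whatever the noise distribution is.

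## III. Theoretical Analysis of ZoPRA

**Assumption 1.** *The loss $f$ is twice continuously differentiable, and $f(\mathbf w^1)-\inf f\le\Delta$. Each $F_n(\cdot;\boldsymbol\xi)$ has an $\tilde L$-Lipschitz gradient for some finite $\tilde L\ge L$.*

**Assumption 2.** *For all $n$ and $\mathbf w$, $\nabla F_n(\mathbf w;\boldsymbol\xi_n)$ has mean $\nabla f_n(\mathbf w)$ and total variance at most $\sigma^2$.*

**Assumption 3.** *For all $n$ and $\mathbf w$, $\|\nabla f_n(\mathbf w)-\nabla f(\mathbf w)\|\le\sigma_G$.*

**Condition 1.** *For every $\mathbf w$, there is a matrix $\mathbf 0\preceq\mathbf H(\mathbf w)\preceq L\mathbf I$ with $\nabla^2f(\mathbf w)\preceq\mathbf H(\mathbf w)$ and $\operatorname{Tr}\mathbf H(\mathbf w)\le\kappa L$.*

The constant $\tilde L$ affects only the choice of $\mu$. In [1]–[3], one matrix must dominate the Hessian on a ball whose radius grows with $d$. Condition 1 is the pointwise version. Related two-sided pointwise conditions appear in [12], [13]. We use it through a standard Gaussian interpolation.

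**Lemma 1.** *If $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf C)$ with $\mathbf C\preceq s\mathbf I$, then for all $\mathbf w$ and $\mathbf a$,*

$$\mathbb Ef(\mathbf w+\mathbf a+\mathbf z)\le f(\mathbf w)+\langle\nabla f(\mathbf w),\mathbf a\rangle+\tfrac L2(\|\mathbf a\|^2+\kappa s).$$

*Proof.* The Hessian is bounded, so Gaussian integration by parts gives

$$\tfrac{\mathrm d}{\mathrm dt}\mathbb Ef(\mathbf w+\mathbf a+\sqrt t\,\mathbf z)=\tfrac12\mathbb E\operatorname{Tr}\big(\mathbf C\nabla^2f(\mathbf w+\mathbf a+\sqrt t\,\mathbf z)\big)\le\tfrac12s\kappa L.$$

Integrate over $[0,1]$, and bound $f(\mathbf w+\mathbf a)$ using $\nabla^2f\preceq L\mathbf I$. ∎

The optimal rate is $\mathcal E=\min\{L\Delta,\ \min_k\mathcal E_k\}$, where $k\in\{1,\dots,\lceil N/2\rceil,\infty\}$ and

$$\mathcal E_k=\beta_k^2\sigma_G^2+\frac{L\Delta(1+X_k)}{T}+\sigma\sqrt{\frac{L\Delta Y_k}{T}}. \tag{4}$$

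**Theorem 1.** (Dimension-free convergence bound of ZoPRA) *Let Assumptions 1–3 and Condition 1 hold with $\kappa\ge M$. There are absolute constants $C_1,c_1$ for which the following holds. Fix $k$, and set*

$$\eta=\frac1{40L},\quad R=\Big\lceil\max\Big\{C_1X_k,\ \sigma\sqrt{\tfrac{Y_kT}{L\Delta}}\Big\}\Big\rceil,\quad\tau^2=\frac{L\Delta}{MT},\quad0<\mu\le\frac{c_1L\tau}{\tilde L^2\kappa^5d^3}.$$

*Run $\lfloor T/(3R)\rfloor$ stages, or output $\mathbf w^1$ if this number is zero. Then $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le C\mathcal E_k$. Choosing the best $k$, or outputting $\mathbf w^1$, gives $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le C\mathcal E$.*

*Sketch of proof.* Given the mini-batches and the scalars $y_j$, the update is Gaussian. The allocation and the acceptance test bound its covariance by the same multiple of the identity in every block, so Lemma 1 applies. The mean is controlled by the symmetry between pilot and refinement probes. Appendix A gives the full proof.

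**Theorem 2.** (Matching lower bound) *Let $\kappa\ge\max\{M,\ C\log^2(2NQT)\}$, and let each block have at least $\kappa$ coordinates. For all $L,\Delta>0$, all $\sigma,\sigma_G\ge0$, and all budgets, there is a finite $\tilde L$ with the following property. For every $T$-round randomized algorithm, some instance satisfies Assumptions 1–3, satisfies Condition 1 with a constant matrix $\mathbf H$, and has*

$$\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\ge c\,\mathcal E.$$

*Sketch of proof.* The instance forces the algorithm to learn about $L\Delta/\mathcal E$ hidden vectors in sequence. Each vector is spread over all blocks, so client $n$ measures an $O(1/\omega_n)$ fraction of it per round. The signal is placed mainly on slow clients. It is masked either by noise or by client-specific vectors that nearly cancel in the average. Appendix B gives the full proof.

**Corollary 1.** (Equal budgets) *If all $\omega_n$ equal $\omega$ and $u=L\Delta\omega/T$, then*

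$$\min_k\mathcal E_k\asymp\frac{L\Delta}T+\frac uN+\min\Big\{u,\ \sigma_G\sqrt{\frac uN}\Big\}+\sigma\sqrt{\frac uN}. \tag{5}$$

*Proof.* Here $Y_k=X_\infty=\omega/N$, and $X_k=\omega\min\{1,N/k^2\}$ for finite $k$. The lower estimate is immediate for $k^2\le N$ and follows from the AM–GM inequality otherwise. For the upper estimate, take $k=1$ if $\sigma_G^2\ge Nu$ and $k=\infty$ if $\sigma_G^2\le u/N$. In between, take $k=\lceil\frac12(N^3u/\sigma_G^2)^{1/4}\rceil$. ∎

**Proposition 1.** (Oblivious activation) *Under the hypotheses of Theorem 2, the optimal rate among oblivious algorithms is $\mathcal E$ with each $\omega_n$ replaced by $\omega_n'=(M/\lambda_n)(1+\kappa/Q)$.*

The proof is in Appendix C. We draw three observations.

**Observation 1.** *There is no error floor.* Since $\beta_1=0$, the bound $\mathcal E_1$ does not involve $\sigma_G$. Since $\omega_n\le2\kappa$, it is at most $3\kappa L\Delta/T+\sigma\sqrt{2\kappa L\Delta/(NT)}$ for all budgets.

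**Observation 2.** *The benefit of VRAM saturates.* If every $\lambda_n\ge\min\{M,MQ/\kappa\}$, then $\mathcal E$ is within a factor of 2 of its value at full activation. For $M=24$ and $Q=10$, as in [1], one block suffices when $\kappa\ge240$.

**Observation 3.** *Heterogeneity decides which slow clients matter.* For a target error $\epsilon^2\ll\sigma_G^2$, one may take $k$ of order $1+N\epsilon/\sigma_G$. The noise-free term then depends only on the $k^2$ slowest clients, with their costs capped at $\omega_k$.

**Remark 1.** (Scope) Theorem 2 concerns fresh mini-batches and allows $\tilde L\gg L$. It does not exclude gains from variance reduction when the local or sample losses are also $O(L)$-smooth. The case $\sigma_G=0$ does have $L$-smooth local losses, as assumed in [1], and it yields every term of (5) except the one containing $\sigma_G$. If the effective rank is below $M$, Theorem 1 applies with $\kappa=M$, but we do not claim that it is tight.

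## IV. Problem Formulation and Water-filling Algorithm

### A. Problem Formulation

Suppose that client $n$ can hold at most $\bar\lambda_n\in\{1,\dots,M\}$ activated blocks, and that the total is limited to $B_{\rm tot}\ge N$. By Theorems 1 and 2, the allocation problem is

$$\mathcal P:\quad\text{minimize }\ \mathcal E\quad\text{subject to }\ \lambda_n\in\{1,\dots,\bar\lambda_n\},\ \ \sum_n\lambda_n\le B_{\rm tot}.$$

### B. Water-filling Algorithm

Let $\ell\le M$ be the largest integer with $\sum_n\min\{\bar\lambda_n,\ell\}\le B_{\rm tot}$. Assign $\lambda_n^\circ=\min\{\bar\lambda_n,\ell\}$.

**Theorem 3.** (Near-optimal allocation) *The allocation $\lambda^\circ$ solves $\mathcal P$ within a factor of 8, simultaneously for all $T,Q,\kappa,L,\Delta,\sigma,\sigma_G$.*

*Proof.* If $\ell=M$, every budget is maximal. Otherwise, $B_{\rm tot}<\sum_n\min\{\bar\lambda_n,\ell+1\}\le2\sum_n\lambda_n^\circ\le2N\ell$.

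Take a feasible allocation and $n\le\lceil N/2\rceil$. Its $n$-th smallest budget is at most $2B_{\rm tot}/N\le4\ell$, and at most the $n$-th smallest capacity. Hence the sorted costs satisfy $\omega_n^\circ\le4\omega_n$. These indices carry at least half of the sums defining $X_k^\circ$ and $Y_k^\circ$. Thus $X_k^\circ\le8X_k$ and $Y_k^\circ\le8Y_k$ for finite $k$.

For $k=\infty$, let $v(\lambda)=(\kappa/Q+M/\lambda)^{-1}$. This function increases, while $v(\lambda)/\lambda$ decreases. Therefore $v(\lambda_n)\le v(\lambda_n^\circ)+\lambda_nv(\ell)/\ell$ and $\lambda_n^\circ v(\ell)/\ell\le v(\lambda_n^\circ)$. Summing gives $\sum_nv(\lambda_n)\le3\sum_nv(\lambda_n^\circ)$, so $X_\infty^\circ\le3X_\infty$. ∎

## V. Performance Comparison

Our comparison is analytical. We report no experiments and have not optimized the constants or the bound on $\mu$. The table assumes equal budgets $\lambda$, tuned parameters, and negligible smoothing error.

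| Method | Blocks per client | Order of the bound | Cost $\omega$ |
|---|---|---|---|
| ZorBA [1, Thm. 2] | $\lambda$ | (1), which does not vanish | – |
| DeComFL [3, Thm. 2], all clients | $M$ | $u+(\sigma_G+\sigma)\sqrt{u/N}$ | $\kappa/Q+1$ |
| Best oblivious algorithm | $\lambda$ | (5) | $(M/\lambda)(1+\kappa/Q)$ |
| ZoPRA | $\lambda$ | (5) | $\kappa/Q+M/\lambda$ |

ZoPRA matches the cost of DeComFL with only $\min\{M,\lceil MQ/\kappa\rceil\}$ blocks. It also improves that guarantee at full activation, because (5) contains the minimum of $u$ and $\sigma_G\sqrt{u/N}$ in place of their sum.

## VI. Conclusion

We determined the minimax rate of zeroth-order federated fine-tuning with heterogeneous block budgets and heterogeneous data. The bias in the ZorBA bound is avoidable, adaptive activation turns a multiplicative cost into an additive one, and water-filling is a near-optimal allocation. The tight rates for $\kappa<M$ and for uniformly smooth local losses remain open.

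## Appendix A: Proof of Theorem 1

Fix a stage starting at $\mathbf w$, and let $\mathbf g=\nabla f(\mathbf w)$. Let $\Xi$ collect the mini-batches and the random sets of rounds of this stage. Steps 1–3 treat $\mu=0$, meaning exact directional derivatives. Step 4 passes to $\mu>0$.

**Step 1: The aggregated gradient.** A *slot* is a sweep, a list position, and an index $j\le J$. The scalar of a slot is $y=\langle\mathbf G,\mathbf v\rangle+\tau z$, where

$$\mathbf G=\sum_n\frac{a_n}{r_n}\sum_{\text{rounds of }n\text{ covering the slot}}\nabla F_n(\mathbf w;\boldsymbol\xi).$$

This vector depends only on the slot and on $\Xi$. Its law is the same for all slots. The joint law of the $J$ vectors of a position is the same for all positions, and different sweeps give independent vectors.

Put $\tilde{\mathbf g}=\mathbb E\mathbf G=\sum_na_n\nabla f_n(\mathbf w)$, $\nu=\mathbb E\|\mathbf G-\tilde{\mathbf g}\|^2$, and $\delta^2=\|\tilde{\mathbf g}-\mathbf g\|^2+\nu$. A client with $\pi_n>R$ covers a given slot with probability $r_n$. Independence across clients gives

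$$\nu\le\sigma^2\sum_n\frac{a_n^2}{r_n}+2\chi(\|\mathbf g\|^2+\sigma_G^2),\qquad\chi=\sum_{n:\,\pi_n>R}\frac{a_n^2\pi_n}R.$$

We claim that, for $C_1$ large enough,

$$\|\tilde{\mathbf g}-\mathbf g\|\le2\beta_k\sigma_G,\qquad\sum_na_n^2\omega_n\le4Y_k,\qquad\chi\le\beta_k^2/96.$$

For $k=\infty$, these follow from Assumption 3, from $\sum_na_n^2\omega_n=X_\infty$, and from (2).

For finite $k$, we have $a_n\le2/N$ and $\tilde{\mathbf g}-\mathbf g=-\sum_{n<k}(\nabla f_n(\mathbf w)-\mathbf g)/(N-k+1)$. This gives the first two claims. Any client $n\ge k^2$ has $\omega_n\le X_k$, and hence $\pi_n\le R$. So only clients with $k\le n<k^2$ contribute to $\chi$. There are none if $k=1$. If $k\ge2$, then $\chi\le272k^2X_k/(N^2R)\le1088\beta_k^2/C_1$. This proves the claim, and therefore

$$\delta^2\le\tfrac1{48}\|\mathbf g\|^2+5\beta_k^2\sigma_G^2+544\,\sigma^2Y_k/R. \tag{6}$$

We will also use $\|\tilde{\mathbf g}\|^2+\nu\le2(\|\mathbf g\|^2+\delta^2)$.

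**Step 2: One probe.** Consider a probe of block $m$. Let $\mathbf G_j$ and $\tilde{\mathbf g}_m$ be the projections onto that block of its $j$-th aggregated gradient and of $\tilde{\mathbf g}$. Let $\nu_m=\mathbb E\|\mathbf G_j-\tilde{\mathbf g}_m\|^2$, so that $\sum_m\nu_m=\nu$.

Given $\Xi$, the variables $\zeta_j=y_j/(\|\mathbf G_j\|^2+\tau^2)^{1/2}$ are independent and standard normal. By Gaussian regression, the residuals

$$\mathbf v_j-\zeta_j\mathbf G_j/(\|\mathbf G_j\|^2+\tau^2)^{1/2}$$

are independent of each other and of the $\zeta_j$. Each is a centered Gaussian with covariance at most $\mathbf P_m$, the projection onto block $m$. Hence, given $\Xi$ and the $y_j$, the estimate $\hat{\mathbf x}$ is Gaussian with mean $\mathbf x=\frac1J\sum_j\zeta_j^2\mathbf G_j$ and covariance at most $(S/J)\mathbf P_m$.

Since $\zeta_j^2$ has mean 1 and variance 2, we have $\mathbb E\mathbf x=\tilde{\mathbf g}_m$ and $\mathbb ES=\|\tilde{\mathbf g}_m\|^2+\nu_m+\tau^2$. Conditioning on $\Xi$ and applying Jensen's inequality gives

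$$\mathbb E\|\mathbf x-\tilde{\mathbf g}_m\|^2\le V_m:=\nu_m+\tfrac2J(\|\tilde{\mathbf g}_m\|^2+\nu_m).$$

**Step 3: The update.** Condition on the pilot, on $\Xi$, and on all refinement scalars. Then $\hat{\mathbf g}$ is Gaussian. Its mean $\bar{\mathbf g}$ is (3) with $\mathbf x_{m,i}$ in place of $\hat{\mathbf x}_{m,i}$. Accepted probes have $S_{m,i}\le S_m$, so its covariance is at most

$$\sum_m\frac{4S_m}{b_mJ}\mathbf P_m\preceq\frac{4S_{\rm tot}}{MJ}\mathbf I\preceq\frac{S_{\rm tot}}{4\kappa}\mathbf I.$$

Given the pilot, every refinement probe of block $m$ has the law described in Step 2. Let $(\mathbf x,S)$ have that law, independently of the pilot, and put $I=\mathbb 1\{S\le S_m\}$. The energies $S$ and $S_m$ are i.i.d., and they have no atoms because $\tau>0$. Thus $\mathbb EI=1/2$, and

$$\mathbb E\bar{\mathbf g}_m=2\,\mathbb E[I\mathbf x]=\tilde{\mathbf g}_m+\mathbb E[(2I-1)(\mathbf x-\tilde{\mathbf g}_m)].$$

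It follows that $\|\mathbb E\bar{\mathbf g}_m-\tilde{\mathbf g}_m\|^2\le V_m$. Jensen's inequality gives $\mathbb E\|\bar{\mathbf g}_m\|^2\le4(\|\tilde{\mathbf g}_m\|^2+V_m)$. Summing over blocks and using $J\ge16$, we obtain

$$\|\mathbb E\bar{\mathbf g}-\mathbf g\|^2\le\tfrac12\|\mathbf g\|^2+\tfrac52\delta^2,\qquad\mathbb E\|\bar{\mathbf g}\|^2+\tfrac14\mathbb ES_{\rm tot}\le10(\|\mathbf g\|^2+\delta^2)+M\tau^2.$$

The first bound implies $\langle\mathbf g,\mathbb E\bar{\mathbf g}\rangle\ge\frac14\|\mathbf g\|^2-\frac54\delta^2$. Let $\Phi=f(\mathbf w^+)-f(\mathbf w)$. Applying Lemma 1 conditionally, with $L\eta/2=1/80$, yields

$$\mathbb E_0\Phi\le\eta\big(-\tfrac18\|\mathbf g\|^2+\tfrac{11}8\delta^2+\tfrac1{80}M\tau^2\big), \tag{7}$$

where the subscript is the value of $\mu$.

**Step 4: Positive $\mu$.** Given $\Xi$, let $P_\mu$ be the law of the sequence of pairs $(\mathbf v,y)$ in the stage. The quantity $\Phi$ is the same function of this sequence for every $\mu$.

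Each finite difference is within $\mu\tilde L\|\mathbf v\|^2/2$ of the directional derivative, and $1/r_n\le C\kappa$. So the conditional mean of each $y$ moves by at most $C\kappa\mu\tilde L\|\mathbf v\|^2$, while its conditional variance remains $\tau^2$. Put $\mu'=\kappa\mu\tilde Ld/\tau\le1$. There are at most $51\kappa$ slots, so the chain rule gives $\mathrm{KL}(P_\mu\|P_0)\le C\kappa\mu'^2$.

Let $\Gamma$ be the maximum of $\|\mathbf G\|$ over all slots. Then $\mathbb E\Gamma^2\le C\kappa(\|\mathbf g\|^2+\delta^2)$. Under either law,

$$\|\hat{\mathbf g}\|\le\frac2J\sum_{\text{slots}}|y|\,\|\mathbf v\|,\qquad|y|\le\Gamma\|\mathbf v\|+C\tau\|\mathbf v\|^2/d+\tau|z|.$$

Hence the conditional $L^4$ norm of $\|\hat{\mathbf g}\|$ is at most $CMd(\Gamma+\tau)$. Since $|\Phi|\le\eta(\tilde L/L)(\|\mathbf g\|^2+\|\hat{\mathbf g}\|^2)$, the conditional $L^2$ norm of $\Phi$ is at most $C\eta(\tilde L/L)M^2d^2(\|\mathbf g\|^2+\Gamma^2+\tau^2)$.

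For densities $p$ and $q$, the Cauchy–Schwarz inequality and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ give

$$\Big|\int\Phi\,(p-q)\Big|^2\le2\,\mathrm{KL}(p\|q)\int\Phi^2(p+q).$$

Apply this, average over $\Xi$, and use $M\le\kappa$:

$$|\mathbb E_\mu\Phi-\mathbb E_0\Phi|\le C\eta\,\frac{\mu\tilde L^2\kappa^5d^3}{L\tau}\,(\|\mathbf g\|^2+\delta^2+\tau^2).$$

For $c_1$ small enough, the coefficient of the parenthesis is at most $\eta/32$.

**Step 5: Summation.** Combining Step 4 with (6) and (7) gives

$$\mathbb E_\mu\Phi\le-\tfrac\eta{16}\|\mathbf g\|^2+C\eta\big(\beta_k^2\sigma_G^2+\sigma^2Y_k/R+M\tau^2\big).$$

If $T\ge3R$, there are at least $T/(6R)$ stages. Telescoping yields

$$\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le C\big(L\Delta R/T+\beta_k^2\sigma_G^2+\sigma^2Y_k/R\big)\le C\mathcal E_k.$$

Finally, $\nabla^2f\preceq L\mathbf I$ implies $\|\nabla f(\mathbf w^1)\|^2\le2L\Delta$. If $T<3R$, this is at most $6L\Delta R/T\le C\mathcal E_k$. ∎

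## Appendix B: Proof of Theorem 2

We use hidden chains and soft projections from [14], random masking from [15], and a workspace learned through linear measurements from [16]. Recursive hard instances appear in [16], [17]. The construction below is verified directly, and its notation is local to this appendix.

**Step 1: A chain in low dimension.** Let $K=2^{j_0}$. The variable $\mathbf x$ consists of a *register* $\mathbf x_0\in\mathbb R^D$ at level 0 and two registers in $\mathbb R^{D'}$ at each level $j=1,\dots,j_0$. Registers at level $j$ have *width* $W_j=(3/2)^j$. The *key* with vector $\mathbf e$ on a register $\mathbf y$ of width $W$ is the function

$$s=\langle\mathbf e,\mathbf y\rangle/\sqrt{W^2+\|\mathbf y\|^2}.$$

**Lemma 2.** *If $\|\mathbf e\|\ge1$, $s\le1/2$, and $a\ge4W$, then $\|\mathbf y/W-a\nabla s\|\ge1$.*

*Proof.* By rescaling, assume $W=\|\mathbf e\|=1$. Write $\mathbf y=\xi\mathbf e+\mathbf y_\perp$ and $\rho=(1+\|\mathbf y\|^2)^{-1/2}$. The vector in question is $\mathbf p=(1+a\rho^2s)\mathbf y-a\rho\mathbf e$, and

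$$\langle\mathbf p,\mathbf e\rangle=\xi-a\rho(1-s^2),\qquad\langle\mathbf p,\mathbf y\rangle=\|\mathbf y\|^2-a\rho^2s.$$

Suppose that $\|\mathbf p\|<1$. If $s<0$, the second identity gives $\|\mathbf y\|<1$. Then $\rho^2>1/2$ and $s^2<1/2$, so $\langle\mathbf p,\mathbf e\rangle<-\sqrt2$.

If $0\le s\le1/2$, the component of $\mathbf p$ orthogonal to $\mathbf e$ gives $\|\mathbf y_\perp\|<1$. Then $\xi^2\le2/3$ and $\rho^2\ge3/8$, so $\langle\mathbf p,\mathbf e\rangle\le\sqrt{2/3}-3\sqrt{3/8}<-1$. Both cases contradict $\|\mathbf p\|<1$. ∎

Fix a nondecreasing $C^2$ function $\psi$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$. Let $\varphi(s)=4(2+s)$ and $\Psi(s)=100\max\{s-1/8,0\}^3$. Note that $\Psi'\ge4$ on $[1/4,\infty)$.

We define *modules* recursively. Each has a *reward* $h$ and an *exit key* $t$. A level-0 module, or *leaf*, has a key $t$ on $\mathbf x_0$ and reward $\varphi(t)$.

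A level-$j$ module contains two level-$(j-1)$ modules $(h_1,t_1)$ and $(h_2,t_2)$, which share registers but have separate key vectors. It adds a *switch key* $s$ on the first level-$j$ register and an exit key $t$ on the second. Its reward is

$$\begin{aligned}h={}&(1-\psi(s))\big[h_1+W_j\psi(t_1)\varphi(s)\big]\\&+\psi(s)\big[B_{j-1}+16W_j+h_2+W_j\psi(t_2)\varphi(t)\big]+W_j\Psi(s),\end{aligned} \tag{8}$$

where $B_0=16$ and $B_j=2B_{j-1}+(32+\Psi(2))W_j$. With $h$ the reward at level $j_0$, define

$$\phi(\mathbf x)=\sum_{\text{registers }\mathbf y}\frac{\|\mathbf y\|^2}{2W(\mathbf y)}-h(\mathbf x).$$

Number the leaves $1,\dots,K$ in order, and let $\mathbf e_i$ be the key vector of leaf $i$. *Group* $i$ consists of the exit keys of modules that end with leaf $i$ and the switch keys of modules whose first half ends with leaf $i$.

For $\mathbf U=(\mathbf u_1,\dots,\mathbf u_K)$, define $\phi(\mathbf x;\mathbf U)$ by replacing $\mathbf e_i$ with $\mathbf u_i$ in the reward of each leaf $i$. The arguments of $\psi$ are left unchanged. This function is affine in $\mathbf U$.

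**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, if all key vectors have norm in $[1,2]$, then:*

*(a) $\phi(\mathbf 0)-\inf\phi\le C_0K$ and $\|\nabla^2\phi\|\le C_0$.*

*(b) The gradient and Hessian of $\phi(\cdot;\mathbf U)-\phi(\cdot;\mathbf U')$ have norm at most $C_0\max_i\|\mathbf u_i-\mathbf u_i'\|$.*

*(c) $\|\nabla\phi\|\ge1$ wherever the top exit key is at most $1/2$.*

*Moreover, for arbitrary key vectors:*

*(d) Wherever all keys of groups $i,\dots,K$ are at most $1/8$, $\phi(\mathbf x;\mathbf U)$ equals a fixed function of $\mathbf x$, the key vectors of groups before $i$, the vectors $\mathbf u_1,\dots,\mathbf u_{i-1}$, and $\langle\mathbf u_i,\mathbf x_0\rangle$.*

*Proof.* (a) All keys lie in $(-2,2)$. By induction, $0\le h\le B_j\le C2^j$ at level $j$, which bounds the gap. A key of width $W$ has gradient $O(1/W)$ and Hessian $O(1/W^2)$.

The reward (8) equals $(1-\psi(s))h_1+\psi(s)(h_2+B_{j-1})$ plus $W_j$ times a fixed $C^2$ function of $(s,t,t_1,t_2)$. So the suprema $G_j$ and $H_j$ of its gradient and Hessian norms satisfy

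$$G_j\le G_{j-1}+C2^j/W_j,\qquad H_j\le H_{j-1}+C\big(G_{j-1}/W_j+2^j/W_j^2\big).$$

Thus $G_j\le C(4/3)^j$ and $H_j\le H_{j-1}+C(8/9)^j$. The increments are summable. The quadratic part of $\phi$ has Hessian norm at most 1.

(b) Normalize $\max_i\|\mathbf u_i-\mathbf u_i'\|=1$. The difference of rewards obeys $q=(1-\psi(s))q_1+\psi(s)q_2$, and $|q|\le4$. Its gradient bound, and then its Hessian bound, grow by $O(1/W_j)$ at level $j$. These increments are summable.

(c) We prove by induction that, for every module and every nondecreasing $C^1$ function $\zeta$, the function $\phi-\zeta(t)$ has gradient norm at least 1 wherever $t\le1/2$. For a leaf, this is Lemma 2. At level $j$, there are three cases.

- Suppose $1/4\le s\le1/2$. The second bracket of (8) is at least the first, so $\partial_sh\ge W_j\Psi'(s)\ge4W_j$. Apply Lemma 2 to the register of $s$.
- Suppose $s<1/4$. Locally, $h=h_1+W_j\psi(t_1)\varphi(s)+W_j\Psi(s)$. If $t_1>1/2$, then $\partial_sh\ge4W_j$, and Lemma 2 applies. Otherwise, apply the induction hypothesis on the lower registers to the first half, with the function $W_j\varphi(s)\psi(\cdot)$.
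- Suppose $s>1/2$. If $t_2>1/2$, then $\partial_t(h+\zeta)\ge4W_j$, and Lemma 2 applies to the register of $t$. Otherwise, apply the induction hypothesis to the second half, with the function $W_j\varphi(t)\psi(\cdot)$.

(d) Use induction over the modules containing leaf $i$. If the leaf is in the first half, then $s,t_1\le1/8$, so $h=h_1$. If it is in the second half, then $t_2\le1/8$, so the term containing $t$ vanishes. In that case $s$, $t_1$, and $h_1$ involve only earlier groups. ∎

**Step 2: Random instances.** Let $\epsilon^2=c_*\mathcal E$ for a small absolute constant $c_*$. Let $K$ be the largest power of two not exceeding $L\Delta/(4C_0^2\epsilon^2)$. Since $L\Delta/T\le\mathcal E\le L\Delta$, we have

$$\frac{L\Delta}{8C_0^2c_*\mathcal E}\le K\le\frac T{c_*}. \tag{9}$$

Take $D=\lfloor\kappa/2\rfloor$ and $D'=\lceil C'\log(2NQT)\rceil$, where $C'$ is large in terms of $c_*$. The hypothesis on $\kappa$ ensures that $D\ge D'$ and $D+2j_0D'\le\kappa$. Identify $\mathbf x$ with a set of coordinates of $\mathbf w-\mathbf w^1$, multiplied by $L/(2C_0\epsilon)$. Spread $\mathbf x_0$ evenly, so that each block holds at most $\lceil D/M\rceil\le\kappa/M$ of its coordinates.

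A *design* consists of probabilities $p_n>0$ and vectors $\boldsymbol\gamma_n\in\mathbb R^{N+1}$ whose mean $\bar{\boldsymbol\gamma}$ is a unit vector. Draw the non-leaf key vectors independently from $\mathcal N(\mathbf 0,2\mathbf I/D')$. For each leaf, draw an independent standard Gaussian matrix $\mathbf Z_i\in\mathbb R^{D\times(N+1)}$, and set

$$\mathbf e_i=\sqrt{2/D}\,\mathbf Z_i\bar{\boldsymbol\gamma},\qquad\mathbf u_{n,i}=\sqrt{2/D}\,\mathbf Z_i\boldsymbol\gamma_n,\qquad\mathbf U_n=(\mathbf u_{n,i})_{i\le K}.$$

A mini-batch of client $n$ is a number $\theta$, equal to $1/p_n$ with probability $p_n$ and to 0 otherwise. Define

$$F_n(\mathbf w;\theta)=(4C_0\epsilon^2/L)\,\phi(\mathbf x;\theta\mathbf U_n).$$

By affinity, $f=(4C_0\epsilon^2/L)\phi$. Hence $\|\nabla f\|=2\epsilon\|\nabla\phi\|$.

Call the draw *regular* if all key vectors have norm in $[1,2]$, and if $\|\mathbf u_{n,i}\|\le2\|\boldsymbol\gamma_n\|$ and $\|\mathbf u_{n,i}-\mathbf e_i\|\le2\|\boldsymbol\gamma_n-\bar{\boldsymbol\gamma}\|$ for all $n,i$. By chi-square tail bounds, this fails with probability at most $CNKe^{-cD'}\le1/8$.

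For a regular draw, Lemma 3 gives Assumption 1 with a finite $\tilde L$ that depends only on $L$ and the design. Condition 1 holds with $\mathbf H$ equal to $L$ times the projection onto the coordinates used. Assumptions 2 and 3 hold provided that

$$16C_0^2\epsilon^2\|\boldsymbol\gamma_n\|^2\,\frac{1-p_n}{p_n}\le\sigma^2,\qquad4C_0\epsilon\|\boldsymbol\gamma_n-\bar{\boldsymbol\gamma}\|\le\sigma_G. \tag{10}$$

**Step 3: The rate of progress.** Let $\mathsf A$ be the map $\mathbf Z\mapsto\mathbf Z\bar{\boldsymbol\gamma}$, so that $\mathsf{AA}^*=\mathbf I$. Given subspaces $\mathcal V_n\subseteq\mathbb R^D$, let $\mathsf P$ be the orthogonal projection onto the span of all matrices $\mathbf y\boldsymbol\gamma_n^\top$ with $\mathbf y\in\mathcal V_n$. Suppose that numbers $c_n\ge0$ satisfy, for all such subspaces,

$$\Pi:=\operatorname{Tr}(\mathsf{APA}^*)\le\sum_nc_n\dim\mathcal V_n. \tag{11}$$

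The choice $c_n=1$ always works. Put $\varrho=\sum_np_nc_n/\omega_n$.

We run the algorithm against a simulator. It keeps an index $i$, initially 1, and subspaces $\mathcal V_n$, initially zero. In each round it does the following.

1. For each client with $\theta\ne0$, it adds the $\mathbf x_0$-parts of that client's $Q+1$ points to $\mathcal V_n$. It then reveals $\mathsf P\mathbf Z_i$.
2. It answers all queries with the function in Lemma 3(d). This uses only revealed data and the values of $\theta$.
3. If $\Pi>2^{-12}D$, it *retires* group $i$. That is, it reveals $\mathbf Z_i$ and the key vectors of the group, increments $i$, and resets the subspaces. It stops if $i>K$.

The $\mathbf x_0$-parts of one client's points agree outside at most $\lambda_n\kappa/M$ coordinates. Their span therefore has dimension at most

$$1+\min\{Q,\ \lambda_n\kappa/M\}\le4\kappa/\omega_n. \tag{12}$$

By (11), the expected number of retired groups is at most $CT\varrho$. At most one group retires per round. By Markov's inequality, all groups retire with probability at most $1/4$, provided that

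$$T\min\{1,\varrho\}\le cK \tag{13}$$

for a suitable absolute constant $c$.

Next we show that the simulator's answers are correct with high probability. Fix a query point or the output, and condition on the simulated history before it is answered. Every key vector of groups $i,\dots,K$ other than $\mathbf e_i$ is independent of this history. Each corresponding key exceeds $1/8$ with probability at most $e^{-D'/256}$.

For the remaining key, write $\sqrt{D/2}\,\mathbf e_i=\mathsf{AP}\mathbf Z_i+\mathsf A(\mathsf I-\mathsf P)\mathbf Z_i$. The history depends on $\mathbf Z_i$ only through adaptively chosen linear measurements. So the second term is conditionally a centered Gaussian with covariance at most $\mathbf I$. It contributes more than $1/16$ to the key with probability at most $e^{-D/1024}$.

For the first term we use the following case of [18, Theorem 1]. Let $\mathbf a_l$ be predictable vectors, let $g_l$ be conditionally standard normal, and put $\mathbf m_r=\sum_{l\le r}g_l\mathbf a_l$ and $\boldsymbol\Sigma_r=\sum_{l\le r}\mathbf a_l\mathbf a_l^\top$. With probability at least $1-e^{-x}$, for all $r$,

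$$\mathbf m_r^\top(\mathbf I+\boldsymbol\Sigma_r)^{-1}\mathbf m_r\le\log\det(\mathbf I+\boldsymbol\Sigma_r)+2x.$$

Orthonormalize the measured matrices in order, obtaining $\mathbf B_1,\mathbf B_2,\dots$. Take $\mathbf a_l=\mathsf A\mathbf B_l$, $g_l=\langle\mathbf Z_i,\mathbf B_l\rangle$, and $x=2^{-12}D$. Then $\mathbf m_r=\mathsf{AP}\mathbf Z_i$ and $\boldsymbol\Sigma_r=\mathsf{APA}^*\preceq\mathbf I$. Between rounds we have $\Pi\le2^{-12}D$, so

$$\|\mathsf{AP}\mathbf Z_i\|^2\le2(\Pi+2x)\le D/512.$$

Thus the first term contributes at most $1/16$ to the key.

Take a union bound over the at most $3K$ keys and $N(Q+1)T+1$ points. With probability at least $7/8$, all keys of unretired groups are at most $1/8$ at every query and at the output. On this event, Lemma 3(d) shows that the simulated and real runs coincide as long as the simulator runs.

The top exit key belongs to group $K$. Therefore, under (13), with probability at least $1/2$ the draw is regular and Lemma 3(c) gives $\|\nabla f(\hat{\mathbf w})\|\ge2\epsilon$. By averaging, some fixed regular draw has $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\ge2c_*\mathcal E$.

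By (9), it remains to find a design satisfying (10) and

$$T\min\{1,\varrho\}\le CL\Delta/\mathcal E, \tag{14}$$

with $C$ independent of $c_*$. Taking $c_*$ small then gives (13).

**Step 4: Choice of the design.** Let $k$ be the largest index with $\beta_k^2\sigma_G^2\le\mathcal E/4$. It exists because $\beta_1=0$. If $k$ is finite, the next index has $\beta\le2k/N$, so $\sigma_G\ge(N/k)\sqrt{\mathcal E}/4$. For small $c_*$, the second condition in (10) then holds whenever $\|\boldsymbol\gamma_n-\bar{\boldsymbol\gamma}\|\le3N/k$. If $k=\infty$, we will use equal vectors $\boldsymbol\gamma_n$.

Since $\mathcal E_k\ge\mathcal E$, one of $L\Delta/T$, $L\Delta X_k/T$, and $\sigma\sqrt{L\Delta Y_k/T}$ is at least $\mathcal E/4$. Let $\mathbf b_0,\dots,\mathbf b_N$ be the standard basis of $\mathbb R^{N+1}$.

*Case 1: $L\Delta/T\ge\mathcal E/4$, or $k=\infty$ and $L\Delta X_\infty/T\ge\mathcal E/4$.* Take $\boldsymbol\gamma_n=\mathbf b_0$ and $p_n=c_n=1$. Then $\varrho=1/X_\infty$, and both (10) and (14) hold.

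*Case 2: $\sigma\sqrt{L\Delta Y_k/T}\ge\mathcal E/4$.* Let $\alpha_n=1$ if $k=\infty$, and $\alpha_n=\omega_n^{(k)}/(NY_k)$ otherwise. These numbers have mean 1 and satisfy $\sum_n\alpha_n^2/\omega_n\le1/Y_k$. For finite $k$ they are at most $N/k$, because $N^2Y_k\ge k\omega_k$.

Take $\boldsymbol\gamma_n=\alpha_n\mathbf b_0$, $c_n=1$, and $p_n=\min\{1,16C_0^2\epsilon^2\alpha_n^2/\sigma^2\}$. Then (10) holds, and

$$T\varrho\le\frac{16C_0^2\epsilon^2T}{\sigma^2Y_k}\le256\,C_0^2c_*\frac{L\Delta}{\mathcal E}.$$

*Case 3: $k$ is finite and $L\Delta X_k/T\ge\mathcal E/4$.* Define

$$\mathcal S=\{n\le\min\{N,k^2\}:\omega_n^{(k)}\ge X_k/2\},\qquad\Omega=\sum_{n\in\mathcal S}\omega_n^{(k)}.$$

Then $k^2X_k/2\le\Omega\le k^2X_k$. Since $X_k\le\omega_k$, the set $\mathcal S$ contains $1,\dots,k$, so $\Omega\ge k\omega_k$. For $n\in\mathcal S$, the numbers $\alpha_n=N\omega_n^{(k)}/\Omega$ therefore lie in $[N/(2k^2),\,N/k]$.

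Set $\boldsymbol\gamma_n'=\alpha_n\mathbf b_0+(N/k)\mathbf b_n$ for $n\in\mathcal S$, and $\boldsymbol\gamma_n'=\mathbf 0$ otherwise. Their mean is $\bar{\boldsymbol\gamma}'=\mathbf b_0+k^{-1}\sum_{n\in\mathcal S}\mathbf b_n$, which has norm at least 1. Take $\boldsymbol\gamma_n=\boldsymbol\gamma_n'/\|\bar{\boldsymbol\gamma}'\|$ and $p_n=1$. Then $\|\boldsymbol\gamma_n-\bar{\boldsymbol\gamma}\|\le3N/k$, so (10) holds.

To verify (11), let $\mathsf B$ have as its columns the matrices $\mathbf y\boldsymbol\gamma_n'^\top$, where $n\in\mathcal S$ and $\mathbf y$ runs through an orthonormal basis of $\mathcal V_n$. The components along the $\mathbf b_n$ give $\mathsf B^*\mathsf B\succeq(N/k)^2\mathbf I$. Hence

$$\mathsf P=\mathsf B(\mathsf B^*\mathsf B)^{-1}\mathsf B^*\preceq(k/N)^2\,\mathsf{BB}^*.$$

Moreover, $\|\mathsf A(\mathbf y\boldsymbol\gamma_n'^\top)\|=\langle\boldsymbol\gamma_n',\bar{\boldsymbol\gamma}\rangle\le\alpha_n+N/k^2\le3\alpha_n$. So (11) holds with $c_n=9k^2\alpha_n^2/N^2$ on $\mathcal S$ and $c_n=0$ elsewhere. It follows that $\varrho\le9k^2/\Omega\le18/X_k$, which gives (14). ∎

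## Appendix C: Proof of Proposition 1

*Upper bound.* Run ZoPRA with the whole model treated as one block, so that $J=\lceil16\kappa\rceil$ and $b_1=1$. Client $n$ splits each direction into $\lceil M/\lambda_n\rceil$ pieces, each supported on at most $\lambda_n$ actual blocks, and adds their finite differences. A pass takes $\lceil M/\lambda_n\rceil\lceil J/Q\rceil\le34\,\omega_n'$ rounds. The resulting schedule is oblivious.

The vector $\mathbf G$ is now assembled from different mini-batches on different blocks. Means are computed blockwise and variances add over blocks, so Steps 1–3 and 5 of Appendix A apply with $\omega_n'$. In Step 4, the bound on $1/r_n$ becomes $C\kappa^2$ and the factor $M^2$ disappears. The same bound on $\mu$ therefore suffices.

*Lower bound.* In Appendix B, use the designs defined by $\omega_n'$, and place all registers in a single block $m$. A client that does not activate $m$ receives only zero differences, so the simulator adds nothing to its subspace. For a client that does activate $m$, the bound (12) becomes $\min\{Q+1,D\}\le4\kappa/(1+\kappa/Q)$. The expected number of retired groups is thus at most

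$$C\sum_{t\le T}\sum_n\frac{p_nc_n}{1+\kappa/Q}\Pr(\text{client }n\text{ activates }m\text{ in round }t).$$

By obliviousness, these probabilities do not depend on the instance. Their average over $m$ is at most $\lambda_n/M$. For some block, the bound is therefore at most $CT\sum_np_nc_n/\omega_n'$. The rest of the proof is unchanged. ∎
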